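# A short proof of subsequential convergence for alternating reweighted minimization in nonlocal low-rank image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlocal low-rank regularization removes Rician noise from magnetic resonance images by minimizing a non-convex, non-smooth objective built from a likelihood term and a log-det penalty. Lu *et al* (2022) introduced the alternating reweighted minimization (ARM) algorithm for this model. They proved that its iterates are bounded and that every limit point is a first-order critical point. We give a simpler, self-contained proof of this theorem. As in their setting, the patch groups are fixed and cover the image, and the model parameters are positive. Their strict lower bound on the proximal parameters is relaxed to $c_j\geqslant 1+\mu_j/\delta^2$, where $\mu_j$ is a fidelity weight and $\delta$ is the noise parameter. We pass to the limit in the values of a surrogate function, and then take one thresholding step from the limit point with half the step size. This step cannot move, and its formula yields the criticality condition. The proof uses no convergent singular vectors, no tracking of ranks, no subdifferentials and no Lipschitz estimate for the gradient of the likelihood term.

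**Keywords:** Rician noise, nonlocal low-rank regularization, alternating reweighted minimization, singular value thresholding, critical points

## 1. Introduction

Magnitude images in magnetic resonance (MR) imaging carry Rician noise, whose effect depends on the underlying signal. Getreuer *et al* [1] modelled this noise by a non-convex maximum *a posteriori* fidelity term. Lu *et al* [2] combined that term with a log-det penalty on matrices of similar patches, and solved the resulting nonlocal low-rank regularization (NLRR) model by an alternating reweighted minimization (ARM) algorithm. Their main theorem [2, theorem 9] states that the iterates are bounded and that all their limit points are first-order critical points.

The difficulty is that criticality is expressed through a rank-reduced singular value decomposition (SVD). Singular vectors do not depend continuously on the matrix, and the rank may drop in the limit. One approach, used in [2] and going back to Z Lu *et al* [3], follows the SVDs of the iterates. It shows that successive iterates approach each other, separates the singular values that survive in the limit from the others, eliminates the latter, and extracts convergent singular vectors. The proof in [2] also imports a Lipschitz estimate for the fidelity gradient from [4] and a thresholding theorem from [5].

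A second approach uses nonsmooth calculus. For the related iteratively reweighted nuclear norm algorithm, C Lu *et al* [6] passed to the limit in a subgradient inclusion. Wang *et al* [7] treated Schatten-$p$ penalties through limiting subdifferentials and rank identification. Such arguments need the subdifferential to behave well under limits. To reach an explicit criticality condition, they also need a formula for the subdifferential of a singular value function, such as that of Lewis and Sendov [8].

We use two ideas from general optimization instead. Razaviyayn *et al* [9, theorem 1] observed that a limit point of a majorization–minimization method minimizes its own surrogate. They then conclude by directional derivatives, which here would again require differentiating singular value functions. Themelis *et al* [10, theorem 3.4(iii)] observed that a fixed point of a proximal gradient step is the only possible output at any smaller step size. Neither idea is ours. Our point is that, together with the explicit ARM step, they replace both the limit of SVDs and the nonsmooth calculus. The contributions are as follows.

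- We reprove the main theorem of [2] for fixed patch groups covering the image and positive model parameters. Criticality is read off from a single SVD, taken at the limit point itself.
- We assume only $c_j\geqslant 1+\mu_j/\delta^2$, where [2] assumes strict inequality. The proof of criticality does not need successive iterates to approach each other.
- We prove every auxiliary result that we use. The same lemmas show that local minimizers are critical points [2, theorem 4], without the subdifferential formula of [8].

Section 2 recalls the model and two classical facts. Section 3 describes the algorithm and proves the theorem, and section 4 concludes.

## 2. Background

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, which for matrices are the Frobenius ones. Let $\ell=\min\{m,n\}$. For $X\in\mathbb R^{m\times n}$, the vector $\sigma(X)\in\mathbb R^\ell$ lists the singular values in nonincreasing order. An SVD is a factorization $X=U\operatorname{Diag}(\sigma(X))V^{\mathrm T}$ in which $U$ and $V$ have $\ell$ orthonormal columns.

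### 2.1. The Rician fidelity term

Given $\delta>0$ and noisy patch matrices $Y_1,\dots,Y_J\in\mathbb R^{m\times n}$, the fidelity terms are

$$
f_j(X):=\frac{\|X\|^2}{2\delta^2}-\sum_{p,q}\log B_0\!\left(\frac{X_{pq}(Y_j)_{pq}}{\delta^2}\right),
\qquad
B_0(s):=\frac1\pi\int_0^\pi e^{s\cos\theta}\,\mathrm d\theta .
$$

We need only the following standard properties of the Bessel function $B_0$.

**Proposition 1.** *The function $\log B_0$ is smooth and convex on $\mathbb R$, and $\log B_0(s)\leqslant|s|$.*

**Proof.** The function $B_0$ is smooth and positive. Hölder's inequality gives $B_0(\tau s+(1-\tau)s')\leqslant B_0(s)^\tau B_0(s')^{1-\tau}$ for $0<\tau<1$. The bound follows from $s\cos\theta\leqslant|s|$. □

### 2.2. The NLRR model

Let $R_j:\mathbb R^N\to\mathbb R^{m\times n}$ be the fixed linear operator that extracts the $j$th patch group from an image, and let $R_j^{\mathrm T}$ be its adjoint. As in [2], we assume that $W:=\sum_jR_j^{\mathrm T}\circ R_j$ is invertible, which means that the groups cover every pixel. Given $\mu_j,\lambda_j,\varepsilon>0$, the model is to minimize

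$$
\Phi(\xi):=\sum_{j=1}^JF_j(X_j,x),\qquad \xi=(X_1,\dots,X_J,x),
$$

where

$$
F_j(X,x):=\frac12\|X-R_j(x)\|^2+\mu_jf_j(X)+\lambda_j\sum_{i=1}^\ell\log(\sigma_i(X)+\varepsilon).
$$

These assumptions remain in force for the rest of the paper. By proposition 1 and the Cauchy–Schwarz inequality,

$$
F_j(X,x)\geqslant\frac{\mu_j}{2\delta^2}\left(\|X\|^2-2\|Y_j\|\,\|X\|\right)+\lambda_j\ell\log\varepsilon. \tag{1}
$$

Hence $\Phi$ is bounded below, and $X_1,\dots,X_J$ are bounded on each sublevel set of $\Phi$.

### 2.3. A singular value inequality

The next lemma is a classical inequality of Mirsky [11], equivalent to von Neumann's trace inequality [12]. We include the standard proof by summation by parts.

**Lemma 2.** *For all $A,B\in\mathbb R^{m\times n}$, we have $\|\sigma(A)-\sigma(B)\|\leqslant\|A-B\|$. In particular, $\sigma$ is continuous.*

**Proof.** After squaring, the claim becomes $\langle A,B\rangle\leqslant\langle\sigma(A),\sigma(B)\rangle$. Write an SVD $A=\sum_i\sigma_i(A)u_iv_i^{\mathrm T}$ as $A=\sum_p\alpha_pA_p$, where $A_p=\sum_{i\leqslant p}u_iv_i^{\mathrm T}$ and $\alpha_p=\sigma_p(A)-\sigma_{p+1}(A)\geqslant0$, with $\sigma_{\ell+1}=0$. Write $B=\sum_q\beta_qB_q$ in the same way. Since $B_q$ has operator norm one, $\langle A_p,B_q\rangle=\sum_{i\leqslant p}u_i^{\mathrm T}B_qv_i\leqslant p$. By symmetry, $\langle A_p,B_q\rangle\leqslant q$. Thus

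$$
\langle A,B\rangle\leqslant\sum_{p,q}\alpha_p\beta_q\min\{p,q\}=\sum_i\sigma_i(A)\sigma_i(B).\qquad\square
$$

## 3. ARM algorithm and convergence analysis

We use the notation

$$
a_j:=1+\frac{\mu_j}{\delta^2},\qquad
G_j(X,x):=X-R_j(x)+\mu_j\nabla f_j(X),\qquad
w_i(X):=\frac1{\sigma_i(X)+\varepsilon}.
$$

The constant $a_j$ is written $1+\mu_jL$ in [2].

### 3.1. Critical points of the model

The following notion is that of [2, definition 3].

**Definition 3.** A pair $(X,x)$ is *critical in block $j$* if, with $r=\operatorname{rank}X$, there are matrices $\bar U,\bar V$ with $r$ orthonormal columns such that $X=\bar U\operatorname{Diag}(\sigma_1(X),\dots,\sigma_r(X))\bar V^{\mathrm T}$ and

$$
\bar U^{\mathrm T}G_j(X,x)\bar V+\lambda_j\operatorname{Diag}(w_1(X),\dots,w_r(X))=0. \tag{2}
$$

For $r=0$ the condition is empty. A point $\xi=(X_1,\dots,X_J,x)$ is a *first-order critical point* of $\Phi$ if $(X_j,x)$ is critical in block $j$ for every $j$, and

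$$
x=W^{-1}\sum_{j=1}^JR_j^{\mathrm T}(X_j). \tag{3}
$$

As a function of $x$, the objective $\Phi$ is a convex quadratic with gradient $Wx-\sum_jR_j^{\mathrm T}(X_j)$. So (3) says exactly that $x$ minimizes $\Phi(X_1,\dots,X_J,\cdot)$.

### 3.2. The algorithm and its surrogate

Fix $j$, a pair $(X,x)$ and a number $c>0$. Choose any SVD

$$
Z:=X-\frac1cG_j(X,x)=U\operatorname{Diag}(z)V^{\mathrm T},
$$

and set

$$
T:=U\operatorname{Diag}(t)V^{\mathrm T},\qquad t_i:=\max\left\{z_i-\frac{\lambda_j}{c}w_i(X),\,0\right\}. \tag{4}
$$

We call $T$ a *$c$-step* from $(X,x)$ in block $j$. Its step size is $1/c$. Since $z_i$ is nonincreasing and $w_i(X)$ is nondecreasing in $i$, we have $\sigma(T)=t$. If $Z$ has repeated singular values, $T$ may depend on the chosen SVD, and we allow every choice.

Algorithm 1 of [2], run without a stopping rule and from an arbitrary initial point, reads as follows.

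> **Algorithm 1.** ARM.
>
> **Input:** $\xi^0=(X_1^0,\dots,X_J^0,x^0)$ and $c_1,\dots,c_J>0$.
>
> **For** $k=0,1,2,\dots$
> 1. For each $j$, let $X_j^{k+1}$ be a $c_j$-step from $(X_j^k,x^k)$ in block $j$.
> 2. Set $x^{k+1}=W^{-1}\sum_jR_j^{\mathrm T}(X_j^{k+1})$ and $\xi^{k+1}=(X_1^{k+1},\dots,X_J^{k+1},x^{k+1})$.

The surrogate associated with a $c$-step is

$$
Q_{j,c}(A;X,x):=\langle G_j(X,x),A-X\rangle+\frac c2\|A-X\|^2+\lambda_j\langle w(X),\sigma(A)-\sigma(X)\rangle .
$$

It vanishes at $A=X$. By proposition 1 and lemma 2, it is continuous in $(A,X,x)$. In the next two lemmas, $j$, $X$ and $x$ are fixed, and we write $Q_c(A)$, $G$ and $w$ for short.

We first show that the surrogate bounds the change in the objective and that the step minimizes it. Part (b) is the known optimality of weighted singular value thresholding [5, 13].

**Lemma 4 (Surrogate).** *For every $c>0$, the following statements hold:*

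(a) *$F_j(A,x)-F_j(X,x)\leqslant Q_c(A)-\frac{c-a_j}{2}\|A-X\|^2$ for all $A$.*

(b) *Every $c$-step $T$ minimizes $Q_c$. In particular, $Q_c(T)\leqslant Q_c(X)=0$.*

**Proof.** (a) By proposition 1, the function

$$
A\mapsto\frac12\|A-R_j(x)\|^2+\mu_jf_j(A)-\frac{a_j}2\|A-X\|^2
$$

is concave, because its quadratic terms cancel. It therefore lies below its tangent at $X$, where its gradient is $G$. Concavity of the logarithm gives

$$
\log(\sigma_i(A)+\varepsilon)-\log(\sigma_i(X)+\varepsilon)\leqslant w_i\,(\sigma_i(A)-\sigma_i(X)).
$$

Adding these bounds yields $F_j(A,x)-F_j(X,x)\leqslant Q_{a_j}(A)$, which is (a).

(b) Up to an additive constant, $Q_c(A)$ equals the left side of

$$
\frac c2\|A-Z\|^2+\lambda_j\langle w,\sigma(A)\rangle\geqslant\sum_{i=1}^\ell\left[\frac c2(\sigma_i(A)-z_i)^2+\lambda_jw_i\sigma_i(A)\right].
$$

This inequality follows from lemma 2, and it is an equality at $A=T$. The $i$th bracket, as a function of $\sigma_i(A)\geqslant0$, is smallest at $t_i=\sigma_i(T)$. □

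The next lemma replaces the analysis of singular vectors along the sequence. Its first step is the step-size comparison of [10].

**Lemma 5 (Half step).** *Suppose that, for some $c>0$, we have $Q_c(A)\geqslant0$ for all $A$. Then $(X,x)$ is critical in block $j$.*

**Proof.** Let $T$ be a $2c$-step from $(X,x)$. By lemma 4(b) and the hypothesis,

$$
\frac c2\|T-X\|^2=Q_{2c}(T)-Q_c(T)\leqslant0 .
$$

Hence $T=X$. So (4), with $2c$ in place of $c$, gives

$$
X=U\operatorname{Diag}(t)V^{\mathrm T},\qquad G=2c\,(X-Z)=U\operatorname{Diag}\big(2c(t-z)\big)V^{\mathrm T},
$$

with $t=\sigma(X)$. For $i\leqslant r=\operatorname{rank}X$, we have $t_i>0$, and so $2c(t_i-z_i)=-\lambda_jw_i$. Thus the first $r$ columns of $U$ and $V$ give a rank-reduced SVD of $X$ that satisfies (2). □

### 3.3. Convergence analysis

For a sequence generated by algorithm 1, define

$$
d_j^k:=-\min_AQ_{j,c_j}(A;X_j^k,x^k).
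$$

By lemma 4(b), the minimum is attained at $X_j^{k+1}$, and $d_j^k\geqslant0$.

First, we bound the decrease of the objective. Keeping the term $d_j^k$ in this bound is what later gives criticality.

**Theorem 6.** *Under the assumptions of section 2.2, let $\{\xi^k\}$ be generated by algorithm 1 with $c_j\geqslant1+\mu_j/\delta^2$ for all $j$. Then the following statements hold:*

(a) *For every $k$,*

$$
\Phi(\xi^k)-\Phi(\xi^{k+1})\geqslant\sum_{j=1}^J\left[d_j^k+\frac{c_j-a_j}2\|X_j^{k+1}-X_j^k\|^2\right]\geqslant0. \tag{5}
$$

(b) *For every $j$, we have $d_j^k\to0$. If $c_j>a_j$ for all $j$, then also $\xi^{k+1}-\xi^k\to0$.*

**Proof.** (a) Apply lemma 4(a) at $(X_j^k,x^k)$ with $c=c_j$ and $A=X_j^{k+1}$, and sum over $j$. The subsequent update of $x$ minimizes $\Phi$ in $x$, so it cannot increase $\Phi$.

(b) Since $\Phi$ is bounded below by (1), the nonnegative terms in (5) are summable over $k$ and therefore tend to zero. For $k\geqslant1$, the image $x^k$ is a fixed linear function of $X_1^k,\dots,X_J^k$. This gives the assertion for $x^{k+1}-x^k$. □

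Second, we prove the main theorem.

**Theorem 7.** *Under the assumptions of section 2.2, let $\{\xi^k\}$ be generated by algorithm 1 with $c_j\geqslant1+\mu_j/\delta^2$ for all $j$. Then the following statements hold:*

(a) *The sequence $\{\xi^k\}$ is bounded.*

(b) *Every limit point of $\{\xi^k\}$ is a first-order critical point of $\Phi$.*

**Proof.** (a) By (5), $\Phi(\xi^k)\leqslant\Phi(\xi^0)$, so (1) bounds every $X_j^k$. Since $\xi^k$ satisfies (3) for $k\geqslant1$, the images $x^k$ are bounded too.

(b) Let $\xi^k\to\xi^*=(X_1^*,\dots,X_J^*,x^*)$ along a subsequence. The linear relation (3) passes to the limit. For each $j$ and each fixed matrix $A$,

$$
Q_{j,c_j}(A;X_j^k,x^k)\geqslant-d_j^k .
$$

By continuity and theorem 6(b), it follows that $Q_{j,c_j}(A;X_j^*,x^*)\geqslant0$. Lemma 5 now shows that $(X_j^*,x^*)$ is critical in block $j$. □

Theorem 7 contains [2, theorem 9], and theorem 6 contains the descent and vanishing-step estimates of [2, theorem 8]. Lemma 5 also recovers the necessary optimality condition [2, theorem 4], which was not needed above.

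**Corollary 8.** *Under the assumptions of section 2.2, every local minimizer of $\Phi$ is a first-order critical point.*

**Proof.** Let $(X_1,\dots,X_J,x)$ be a local minimizer. Minimality in $x$ gives (3). Fix $j$, put $X=X_j$, and use the notation of lemma 4. By lemma 4(a), there is $\rho>0$ such that $Q_c(A)\geqslant0$ whenever $\|A-X\|\leqslant\rho$ and $c\geqslant a_j$. By lemma 2,

$$
Q_c(A)\geqslant\left(\frac c2\|A-X\|-\|G\|-\lambda_j\|w\|\right)\|A-X\| .
$$

For sufficiently large $c$, the right side is nonnegative whenever $\|A-X\|\geqslant\rho$. Hence $Q_c\geqslant0$ everywhere, and lemma 5 applies. □

## 4. Conclusion

We have given an elementary proof that, for fixed patch groups covering the image, positive model parameters and $c_j\geqslant1+\mu_j/\delta^2$, the ARM iterates are bounded and all their limit points are first-order critical points. Descent forces the surrogate at a limit point to be nonnegative. A step of half the size must then stay at that point, and the thresholding formula gives the criticality condition. Like the theorem of [2], the result concerns limit points. It does not assert convergence of the whole sequence, and it does not cover the outer scheme of [2] in which the patch groups are recomputed.
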